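\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cb}{\overline{\mathcal{C}}}
\newcommand{\one}{\mathbf{1}}
\title{On the existence of uniformly shortest confidence intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a normal linear model with unknown covariance, call a confidence set uniformly shortest if, at every covariance matrix, it minimizes the expected length (maximized over the mean) among all sets of the same level. Student's interval has this property, and we prove a converse. Take any scale-invariant family of nonsingular covariance matrices in which the variance of the least squares estimator is bounded by a multiple of the residual variance. A uniformly shortest interval, if there is one, can be taken to be a linear estimator plus or minus the square root of a quadratic form. We give a necessary and sufficient condition for its existence. If the family is convex and identified by the residuals, as in the usual mixed models, the condition is that the parameter is estimated in a single error stratum whose variance can be raised freely. The optimum is then Student's interval, or the $F$ ellipsoid for a vector parameter. In particular, the one-way random effects model has a uniformly shortest interval exactly when its groups have equal sizes, and the Behrens--Fisher problem has none at any level.
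\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $n=mk$ normal observations with mean $\theta$ fall into $m$ independent groups of size $k$. If $S_m^2$ is the sample variance of the group means, the grouped interval at level $1-\alpha$ is
\begin{equation}\label{eq:grouped}
\left[\overline X-t_{m-1,1-\alpha/2}\frac{S_m}{\sqrt m},\quad \overline X+t_{m-1,1-\alpha/2}\frac{S_m}{\sqrt m}\right].
\end{equation}
Zhang and Fang \cite{ZF} proved that for $iid$ data it is longer on average than the ordinary $t$ interval. They also showed that it stays valid under a common within-group correlation, where the ordinary interval fails. They left two questions open: whether \eqref{eq:grouped} is then optimal, and what happens with groups of unequal sizes.

Both are cases of one problem. \emph{For which covariance models is there a single interval that no other valid interval beats at any covariance matrix?} We solve this problem for normal linear models. The competitors are all confidence sets of the given level. They need not be unbiased, exact, equivariant or smooth.

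Expected length was made a criterion by Pratt \cite{Pratt}, who related it to the power of tests. Lehmann and Stein \cite{LS} found most powerful tests for normal samples by means of least favourable variances. The sufficiency half of our criterion combines these two ideas, and we claim no novelty for that method. The admissibility of Student's interval in regression is studied in \cite{KGL}. He and Lam \cite{HL} proved that batching intervals are asymptotically shortest among unbiased equivariant intervals, when the covariance of the batch estimates is known up to scale. Optimal unbiased and invariant tests in balanced mixed models are given in \cite{KMS}. For general problems, least favourable distributions can be approximated numerically \cite{EMW}. These works give sufficient conditions or approximations.

Our contribution is necessity. The closest negative results we know are those of Linnik \cite{Linnik} on the Behrens--Fisher problem. They exclude exact tests that satisfy regularity conditions, and so do not apply to conservative intervals, such as the one whose optimality is studied in \cite{WL}. In spirit our theorems resemble Pfanzagl's characterization of exponential families by uniformly most powerful tests \cite{Pf}, and Seely's work on optimal unbiased estimation of variance components \cite{Seely}.

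Section \ref{sec:main} states the theorems and the lemmas behind them, and Section \ref{sec:proofs} proves them. Section \ref{sec:ext} treats other models, Section \ref{sec:num} gives numerical values, and Section \ref{sec:disc} discusses what remains open.

\section{Main Theorems}\label{sec:main}

Let $y\sim N_n(X\beta,\Sigma)$, where $X$ is $n\times q$ of rank $q<n$ and $\Sigma$ ranges over a set $\mathcal S$ of positive definite matrices. The parameter $\theta\in\R^p$ consists of the first $p$ coordinates of $\beta$. Fix $0<\alpha<1$.

A confidence set $I$, possibly randomized, is described by a Borel function $\chi(y,\theta')$, the probability that it contains $\theta'$. It is \emph{valid} if its coverage is at least $1-\alpha$ for all $\beta$ and all $\Sigma\in\mathcal S$. Its length (volume, if $p>1$) at $\Sigma$ is
\[
L(I,\Sigma)=\sup_\beta\ \E_{\beta,\Sigma}\int\chi(y,\theta')\,d\theta' .
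\]
The supremum removes the advantage of sets that are short near one guessed mean and long elsewhere. A valid set is \emph{shortest at} $\Sigma$ if it minimizes $L(\cdot,\Sigma)$ among valid sets. It is \emph{uniformly shortest} if this holds for every $\Sigma\in\mathcal S$.

Let $\xi$ be the least squares estimator of $\theta$, and let $r\in\R^d$, $d=n-q$, be linear coordinates of the residual. Put
\[
x=(\xi-\theta,r)\in\R^N,\qquad N=p+d,\qquad \Omega=\Cov(x),\qquad R=\Cov(r).
\]
Let $\C$ be the set of matrices $\Omega$ that arise from $\mathcal S$. Write $\Cb$ for its closure within the positive definite matrices.

A set is \emph{equivariant} if $\chi(y,\theta')=\phi(\xi-\theta',r)$ for some $\phi:\R^N\to[0,1]$. It is \emph{scale-free} if, in addition, $\phi(sx)=\phi(x)$ for all $s>0$. It is \emph{$t$-based} if it has the form
\begin{equation}\label{eq:tbased}
\{\theta':\ (\hat\theta-\theta')^TG^{-1}(\hat\theta-\theta')\le r^TVr\},\qquad \hat\theta=\xi-Hr .
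\end{equation}
Here $H,G,V$ are fixed matrices, $G$ is positive definite, and $V$ is symmetric with at least one positive eigenvalue. For $p=1$ and $G=1$ this is $\hat\theta\pm\sqrt{r^TVr}$, read as empty when $r^TVr<0$.

Fix a $t$-based set and a matrix $\Omega$, and let $v_1,\dots,v_d$ be the eigenvalues of $VR$. For $0<c<1/\max v_j$, consider the covariance of $x$ defined by
\begin{equation}\label{eq:companion}
\Cov(\hat\theta)=G/c,\qquad \Cov(\hat\theta,r)=0,\qquad \Cov(r)=(R^{-1}-cV)^{-1}.
\end{equation}
Under it, the coverage of \eqref{eq:tbased} is
\[
\Pp\Big(\chi_p^2/c\le\sum_j \frac{v_j}{1-cv_j}Z_j^2\Big),
\]
where the $Z_j$ are standard normal and all variables are independent. This increases continuously and strictly from $0$ to $1$ with $c$. So exactly one $c$ gives coverage $1-\alpha$, and it depends continuously on $R$. We call the resulting matrix $\Omega^*$ the \emph{companion} of $\Omega$.

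\begin{assum}\label{as:cone}
The set $\mathcal S$ is closed under multiplication by positive numbers, and $\tr\Omega\le K\tr R$ on $\C$ for some constant $K$.
\end{assum}

The bound excludes models in which the estimator can be arbitrarily noisy while the residuals stay small. No convexity or smoothness is assumed.

\begin{theorem}\label{thm:general}
Let Assumption \ref{as:cone} hold.
\begin{enumerate}
\item[(a)] Let $w$ be a probability measure on a compact subset of $\mathcal S$, for example a point mass. If a valid scale-free set minimizes $\int L(\cdot,\Sigma)\,dw$ among valid equivariant sets, then it is $t$-based up to a null set.
\item[(b)] A valid $t$-based set is shortest at $\Sigma$ if and only if $\Omega^*\in\Cb$. It is then the only equivariant set that is shortest at $\Sigma$, up to a null set.
\item[(c)] A uniformly shortest set exists if and only if some valid $t$-based set has $\Omega^*\in\Cb$ for every $\Omega\in\C$.
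\end{enumerate}
\end{theorem}

The proof rests on two lemmas. Let $f_\Omega$ be the $N(0,\Omega)$ density. Let $g_\Omega(x)$ be the $N(0,R)$ density at $r$, regarded as a function on $\R^N$. An equivariant set has coverage $\int\phi f_\Omega$ and length $\int\phi g_\Omega$. Coverage is continuous in $\Omega$, so validity extends from $\C$ to $\Cb$. The first lemma is the standard Hunt--Stein reduction \cite[Chapter 8]{LR}.

\begin{lemma}\label{lm:reduce}
For every valid set there is a valid equivariant set that is no longer at any $\Sigma$. Under Assumption \ref{as:cone}, if a uniformly shortest set exists, then a scale-free one exists.
\end{lemma}

The model is not compact, so a least favourable distribution could escape to infinity or to singular matrices. The second lemma shows that this cannot happen when the optimum is scale-free.

\begin{lemma}\label{lm:lf}
Let $\phi$ satisfy the hypotheses of Theorem \ref{thm:general}(a), and put $g=\int g_\Omega\,dw$. There is a finite measure $\Lambda$ on $\Cb$ such that $\phi$ has coverage exactly $1-\alpha$ on the support of $\Lambda$, and $F=\int f_\Omega\,d\Lambda$ satisfies
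\begin{equation}\label{eq:np}
F\ge g\ \text{ a.e. on }\{\phi>0\},\qquad F\le g\ \text{ a.e. on }\{\phi<1\}.
\end{equation}
\end{lemma}

For variance component models and other linear covariance structures, the criterion becomes explicit.

\begin{assum}\label{as:linear}
The set $\mathcal S$ is a convex cone, and $R$ determines $\Omega$ on $\C$.
\end{assum}

Under this assumption $\Omega\mapsto R$ is injective on the linear span of $\C$, so Assumption \ref{as:cone} holds.

We say that the model has a \emph{Student stratum} if there are an estimator $\hat\theta=\xi-Hr$, a statistic $u=Wr\in\R^\nu$ with $\nu\ge1$, and a positive definite matrix $G$, such that the following hold at every $\Sigma\in\mathcal S$.
\begin{enumerate}
\item[(S1)] $\Cov(\hat\theta,r)=0$.
\item[(S2)] $\Cov(\hat\theta)=\tau G$ and $\Cov(u)=\tau I_\nu$ for some $\tau=\tau(\Sigma)>0$.
\item[(S3)] If $\tau$ is multiplied by any factor $1+s\ge1$, while (S1) and the conditional law of $r$ given $u$ are kept, the resulting covariance of $x$ lies in $\Cb$.
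\end{enumerate}
The operation in (S3) replaces $\Cov(\hat\theta)$ by $(1+s)\tau G$ and $R$ by $R+sRW^TWR/\tau$. It is a one-sided version of Fraser's partial sufficiency \cite{Fraser}. The word stratum is borrowed from Nelder \cite{Nelder}.

\begin{theorem}\label{thm:linear}
Under Assumption \ref{as:linear}, a uniformly shortest set exists if and only if the model has a Student stratum. In that case
\begin{equation}\label{eq:F}
\{\theta':(\hat\theta-\theta')^TG^{-1}(\hat\theta-\theta')\le\kappa|u|^2\},\qquad \kappa=\frac p\nu F_{p,\nu,1-\alpha},
\end{equation}
is uniformly shortest. In particular, existence at one level implies existence at every level.
\end{theorem}

For $p=1$, the set \eqref{eq:F} is Student's interval with $\nu$ degrees of freedom. The proof needs one fact about chi-square variables.

\begin{lemma}\label{lm:chi}
Let $Y_0,Y_1,Y_2$ be independent chi-square variables with positive degrees of freedom. The function $(z_1,z_2)\mapsto\Pp(Y_0>z_1Y_1+z_2Y_2)$ is not constant on any nondegenerate line segment in $(0,\infty)^2$.
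\end{lemma}

We now return to the two questions of \cite{ZF}. Let $m\ge2$ and $t=t_{m-1,1-\alpha/2}$.

\begin{theorem}\label{thm:groups}
\leavevmode
\begin{enumerate}
\item[(a)] As in \cite{ZF}, let the $m$ groups be $iid$ $N_k(\theta\one,\Sigma_k)$, where $\Sigma_k$ is any positive definite matrix with equal variances and positive correlations. The smallest length of a valid set at $\Sigma_k$ is
\begin{equation}\label{eq:envelope}
\frac{2\sqrt2\,t\,\Gamma(\frac m2)}{\sqrt{m(m-1)}\,\Gamma(\frac{m-1}2)}\,\big(\one^T\Sigma_k^{-1}\one\big)^{-1/2}.
\end{equation}
The interval \eqref{eq:grouped} attains it if and only if $\Sigma_k$ has equal row sums. A uniformly shortest set exists if and only if $k\le2$.
\item[(b)] Let $X_{ij}=\theta+A_i+e_{ij}$ for $i\le m$ and $j\le k_i$, with $\max k_i\ge2$. The effects are independent centered normal variables with unknown variances $\sigma_A^2\ge0$ and $\sigma_e^2>0$. A uniformly shortest set exists if and only if the $k_i$ are equal, and then \eqref{eq:grouped} is one.
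\item[(c)] In (b), let every $k_i$ equal $k$, and restrict the intraclass correlation $\sigma_A^2/(\sigma_A^2+\sigma_e^2)$ to $[0,\bar\rho]$ with $\bar\rho<1$. The interval \eqref{eq:grouped} is shortest at $iid$ data if and only if
\begin{equation}\label{eq:threshold}
\bar\rho\ \ge\ \frac{t^2}{t^2+k(m-1)} .
\end{equation}
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proofs}

We use two standard facts. Measurable functions with values in $[0,1]$ form a weak-$*$ sequentially compact subset of $L^\infty$. In this topology, coverage is continuous and length is lower semicontinuous. When discussing equivariant sets we take $\theta=0$.

\begin{proof}[Proof of Lemma \ref{lm:reduce}]
Use coordinates $y=(\xi,\zeta,r)$, where $(\xi,\zeta)$ is the least squares estimator of $\beta$. Let $\chi_j(y)$ be the average of $\chi((\xi+a,\zeta+b,r),a)$ over $(a,b)\in[-j,j]^q$. A fixed translation of $\zeta$ changes $\chi_j$ by $O(1/j)$. Hence a weak-$*$ limit point of $(\chi_j)$ agrees a.e. with a function $\phi(\xi,r)$. It is valid, because $\E_{0,\Sigma}\chi_j$ is an average of coverage probabilities.

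For a bounded set $D\subset\R^p$, the substitution $a\to a+\theta'$ gives
\[
\int_D\E_{0,\Sigma}\,\chi_j(\xi-\theta',\zeta,r)\,d\theta'\le L(I,\Sigma)+O(1/j).
\]
Passing to the limit and letting $D\uparrow\R^p$ yields $\int\phi g_\Omega\le L(I,\Sigma)$.

Now let $\phi$ be uniformly shortest. The map $\phi\mapsto\phi(s\,\cdot)$ permutes the valid equivariant sets, and the length of $\phi(s\,\cdot)$ at $\Omega$ is $s^{-p}$ times that of $\phi$ at $s^2\Omega$. So each $\phi(s\,\cdot)$ is uniformly shortest. Average over $\log s\in[-j,j]$ and take a weak-$*$ limit point. It is uniformly shortest and agrees a.e. with a scale-free function.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:lf}]
Put $\psi=1-\phi$ and $e(\Omega)=\int\psi f_\Omega$, so that $e\le\alpha$ on $\Cb$. Note that $0<g\le g(0)$.

\emph{Step 1: approximate multipliers.} This step is the usual duality for composite hypotheses; compare \cite{KW}. Projecting $r$ on a leading eigenvector of $R$ gives
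\begin{equation}\label{eq:smallball}
\Pp_\Omega(|r|\le b)\le b\sqrt{d/\tr R}.
\end{equation}
Let $D_M=\{|\xi|\le M|r|\}$. Then $\int_{D_M}g<\infty$, and for $\Omega\in\C$,
\[
\Pp_\Omega(D_M^c)\le\Pp_\Omega(|\xi|^2>M\tr R)+\Pp_\Omega(|r|^2<\tr R/M)\le K/M+\sqrt{d/M}=:\epsilon_M .
\]
In particular $\ell=\int\phi g$ is finite.

Choose a dense sequence in $\C$. Let $\ell_i$ be the minimum of $\int\phi' g$ over functions $\phi'$ with coverage at least $1-\alpha$ at its first $i$ terms. A weak-$*$ limit point of the minimizers is valid, so $\ell_i\uparrow\ell$. For large $M$, the indicator of $D_M$ satisfies all constraints strictly. Lagrange duality therefore gives a finitely supported measure $\Lambda_i$ on $\C$, of total mass $|\Lambda_i|$, with
\[
\ell_i=\int\min(F_i,g)-\alpha|\Lambda_i|,\qquad F_i=\int f_\Omega\,d\Lambda_i .
\]
Subtracting this from $\ell$, we obtain
\begin{equation}\label{eq:gap}
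\int\phi\,(g-F_i)_++\int\psi\,(F_i-g)_++\int(\alpha-e)\,d\Lambda_i=\ell-\ell_i=:\delta_i\to0 .
\end{equation}
All three terms are nonnegative. Hence, for every function $0\le h\le1$ and every set $\mathcal A$ of matrices,
\begin{equation}\label{eq:dom}
\int h\psi F_i\le\int hg+\delta_i,\qquad \alpha\Lambda_i(\mathcal A)\le\int_{\mathcal A}e\,d\Lambda_i+\delta_i .
\end{equation}

\emph{Step 2: no mass escapes to infinity.} By \eqref{eq:dom},
\[
\alpha|\Lambda_i|\le\int_{D_M}g+\epsilon_M|\Lambda_i|+2\delta_i .
\]
Choosing $\epsilon_M\le\alpha/2$ shows that $|\Lambda_i|\le C$ for a constant $C$. Likewise, by \eqref{eq:smallball} and \eqref{eq:dom},
\[
\alpha\Lambda_i(\tr\Omega>T)\le\int_{D_M\cap\{|r|>b\}}g+C\epsilon_M+Cb\sqrt{dK/T}+2\delta_i .
\]
Let $i$, $T$, $b$ and $M$ tend to infinity in this order. We get
\[
\lim_{T\to\infty}\limsup_i\Lambda_i(\tr\Omega>T)=0 .
\]

\emph{Step 3: no mass escapes to singular matrices.} Fix $T$, and let $\mathcal A=\{\tr\Omega\le T,\ \lambda_{\min}(\Omega)\le\eta\}$. For $a>1$ put
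\[
\Omega^+=\Omega+(a^2-1)\lambda_{\min}(\Omega)I_N .
\]
This matrix need not belong to the model. We bound $\int_{\mathcal A}e(\Omega^+)\,d\Lambda_i$ from both sides.

Since $\Omega^+\preceq a^2\Omega$ and $\det\Omega^+\ge a^2\det\Omega$, we have $f_{\Omega^+}(x)\le a^{-1}f_\Omega(x/a)$. On the ball $|x|\le b$ use this bound, the identity $\psi(ax)=\psi(x)$, and \eqref{eq:dom}. Outside the ball use Markov's inequality. With $\omega_N$ the volume of the unit ball,
\begin{align}
\int_{\mathcal A}e(\Omega^+)\,d\Lambda_i
&\le a^{N-1}\int_{|x|\le b/a}\psi F_i+\frac{C(T+Na^2\eta)}{b^2}\notag\\
&\le\frac{g(0)\omega_Nb^N}{a}+a^{N-1}\delta_i+\frac{C(T+Na^2\eta)}{b^2}.\label{eq:upper}
\end{align}

For the other direction, put
\[
h_\eta=\sup_{0<s\le a^2\eta}|\psi*f_{sI_N}-\psi|\le1 .
\]
For fixed $a$, Lebesgue's differentiation theorem gives $h_\eta\to0$ a.e. as $\eta\to0$. If $0<s\le a^2\eta$, then
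\[
\psi*f_{sI_N}\ge\psi\cdot(\psi*f_{sI_N})\ge\psi^2-h_\eta\psi .
\]
Also $\int\psi^2f_\Omega\ge e(\Omega)^2\ge\alpha^2-2(\alpha-e(\Omega))$ on $\C$. Integrate against $f_\Omega$, with $s=(a^2-1)\lambda_{\min}(\Omega)$, and then over $\mathcal A$. By \eqref{eq:gap}, \eqref{eq:dom} and Markov's inequality,
\begin{equation}\label{eq:lower}
\int_{\mathcal A}e(\Omega^+)\,d\Lambda_i\ge\alpha^2\Lambda_i(\mathcal A)-3\delta_i-\int_{|x|\le b}h_\eta g-\frac{CT}{b^2}.
\end{equation}
Compare \eqref{eq:upper} with \eqref{eq:lower}, and let $i\to\infty$, $\eta\to0$, $a\to\infty$ and $b\to\infty$ in this order. It follows that $\lim_{\eta\to0}\limsup_i\Lambda_i(\mathcal A)=0$.

\emph{Step 4: the limit.} By Steps 2 and 3, the measures $\Lambda_i$ are bounded and tight on $\Cb$. A subsequence converges weakly to a finite measure $\Lambda$. The map $\Omega\mapsto f_\Omega$ is bounded and continuous into $L^1$, so $F_i\to F$ in $L^1$ along this subsequence. Thus all three terms of \eqref{eq:gap} vanish for $F$ and $\Lambda$. Since $e$ is continuous, this proves the lemma.
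\end{proof}

The next proof examines \eqref{eq:np} along rays through the origin, on which $\phi$ is constant.

\begin{proof}[Proof of Theorem \ref{thm:general}]
(a) Take $\Lambda$ and $F$ from Lemma \ref{lm:lf}. The cone $\{\phi>0\}$ has positive measure by validity. So does $\{\phi<1\}$, because $\int\phi g<\infty=\int g$.

By \eqref{eq:np} and Fubini's theorem, some $x$ satisfies $F(sx)\le g(sx)$ for almost all $s>0$. Monotone convergence as $s\downarrow0$ gives $F(0)\le g(0)<\infty$. Since $f_\Omega(x)\le f_\Omega(0)$, it follows that $F$ is finite and continuous. Define the closed cones
\[
A_+=\{x:F(sx)\ge g(sx)\ \forall s>0\},\qquad A_-=\{x:F(sx)\le g(sx)\ \forall s>0\}.
\]
Up to null sets, $\{\phi>0\}\subset A_+$ and $\{\phi<1\}\subset A_-$. In particular $F(0)=g(0)$ and $\Lambda\ne0$. By monotone convergence again,
\[
Q(x):=\lim_{s\downarrow0}\frac{2\,(g(sx)-F(sx))}{s^2}
=\int f_\Omega(0)\,x^T\Omega^{-1}x\,d\Lambda-\int g_\Omega(0)\,r^TR^{-1}r\,dw .
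\]
The second integral is finite. We have $Q\le0$ on $A_+$ and $Q\ge0$ on $A_-$. So the first integral is finite on $A_+$, which spans $\R^N$, and hence it is finite everywhere.

Thus $Q$ is a quadratic form, positive definite on $\{r=0\}$. Its zero set is null, so $\phi=1\{Q\le0\}$ a.e. Completing the square in $\xi$ gives \eqref{eq:tbased}. The matrix $V$ has a positive eigenvalue because $\{\phi>0\}$ is not null.

(b) Let $B(x)=(\xi-Hr)^TG^{-1}(\xi-Hr)-r^TVr$ and $\phi=1\{B\le0\}$. The covariance \eqref{eq:companion} has inverse quadratic form $r^TR^{-1}r+cB(x)$.

Suppose that $\Omega^*\in\Cb$. For a suitable $\lambda>0$ we have $\lambda f_{\Omega^*}=g_\Omega e^{-cB/2}$. Let $\phi'$ be valid and of finite length. Then $(\phi'-\phi)(g_\Omega-\lambda f_{\Omega^*})\ge0$ everywhere, so
\[
\int(\phi'-\phi)g_\Omega\ \ge\ \lambda\int(\phi'-\phi)f_{\Omega^*}\ \ge\ 0 .
\]
Equality forces $\phi'=\phi$ a.e. By Lemma \ref{lm:reduce}, $\phi$ is shortest among all valid sets.

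Conversely, let $\phi$ be shortest at $\Sigma$, and apply the proof of (a) with $g=g_\Omega$. Since $A_+$ and $A_-$ are closed, they contain the closures of $\{B<0\}$ and $\{B>0\}$ respectively. As $B$ is indefinite, both closures contain $\{B=0\}$. Hence, whenever $B(x)=0$,
\[
1=\frac{F(sx)}{g(sx)}=\int e^{-s^2Q_{\Omega'}(x)/2}\,\pi(d\Omega')\qquad\text{for all }s>0 .
\]
Here $Q_{\Omega'}(x)=x^T\Omega'^{-1}x-r^TR^{-1}r$, and $\pi(d\Omega')=f_{\Omega'}(0)\Lambda(d\Omega')/g(0)$ is a probability measure. Taking $s^2=2$ and $s^2=4$ shows that $e^{-Q_{\Omega'}(x)}$ has mean $1$ and variance $0$ under $\pi$. By continuity, $Q_{\Omega'}$ vanishes on $\{B=0\}$ for every $\Omega'$ in the support of $\Lambda$.

A quadratic form that vanishes on $\{B=0\}$ is a multiple of $B$. To see this, choose coordinates $(x_1,x_2,x_3)$ in which $B=|x_1|^2-|x_2|^2$. Changing the signs of the blocks shows that the cross terms of the form vanish. Taking $x_1=x_2=0$ removes its third diagonal block. The first two blocks then take opposite constant values on their unit spheres.

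So $Q_{\Omega'}=cB$, and $c>0$ because both forms are positive definite on $\{r=0\}$. Thus $\Omega'$ has the form \eqref{eq:companion}. The coverage at $\Omega'$ is $1-\alpha$, and therefore $\Omega^*=\Omega'\in\Cb$.

(c) Sufficiency follows from (b). For necessity, Lemma \ref{lm:reduce} gives a scale-free uniformly shortest set. It is $t$-based by (a), and (b) applies at every $\Sigma$.
\end{proof}

We turn to convex models.

\begin{proof}[Proof of Lemma \ref{lm:chi}]
Let $Y_0$ and $Y_1+Y_2$ have $2a$ and $2b$ degrees of freedom. For $z>0$ and a constant $C$,
\[
\Psi(z):=\Pp\big(Y_0>z(Y_1+Y_2)\big)=Cz^{-b}\int_1^\infty s^{a-1}(s+1/z)^{-a-b}\,ds .
\]
This formula is analytic for $\operatorname{Re}z>0$, where it satisfies $|\Psi(z)|\le C|z|^{-b}/b$. The beta variable $D=Y_1/(Y_1+Y_2)$ is independent of $(Y_0,Y_1+Y_2)$. Along a segment $(z_1+sh_1,z_2+sh_2)$ with $(h_1,h_2)\ne0$, our function therefore equals
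\[
\E\,\Psi\big(z_1D+z_2(1-D)+s\,[h_1D+h_2(1-D)]\big).
\]
For complex $s$ in a narrow strip $|\operatorname{Re}s|<\epsilon$, the real part of the argument is bounded away from zero. So the integrand is bounded and the expectation is analytic. The bracket is nonzero almost surely, so the expectation tends to $0$ as $\operatorname{Im}s\to\infty$. If it were constant for real $s$, it would vanish identically. But it is positive at $s=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
We first compute a companion. Suppose that (S1) and (S2) hold at a given $\Omega$, and consider the set \eqref{eq:F}. Passing to \eqref{eq:companion} multiplies the density of $r$ by a constant times $e^{c\kappa|u|^2/2}$. This keeps the law of $r$ given $u$, and changes the precision of $u$ to $1/\tau-c\kappa$. For $c=1/((1+\kappa)\tau)$ this precision equals $c$, so the coverage is $1-\alpha$. Therefore
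\begin{equation}\label{eq:inflate}
\Omega^*\text{ is obtained from }\Omega\text{ by the operation in (S3), with factor }1+\kappa .
\end{equation}
If there is a Student stratum, \eqref{eq:F} has exact coverage throughout the model. It is uniformly shortest by \eqref{eq:inflate} and Theorem \ref{thm:general}(b).

For necessity, take the $t$-based set given by Theorem \ref{thm:general}(c). Let $\mathcal L$ be the linear span of $\C$.

\emph{Step 1: the set is exact.} By \eqref{eq:companion}, $\Omega^*$ determines $c$ and then $R$. So $\Omega\mapsto\Omega^*$ is a continuous injection of $\C$ into $\mathcal L$. The convex cone $\C$ has interior points in $\mathcal L$. By invariance of domain, the companions fill a nonempty open subset of $\mathcal L$.

Companions satisfy the linear conditions
\begin{equation}\label{eq:block}
\Cov(\hat\theta,r)=0,\qquad\Cov(\hat\theta)=\tau G\ \text{ for some }\tau .
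\end{equation}
Hence \eqref{eq:block} holds on all of $\mathcal L$, with $\tau$ a linear function of $R$. Coverage is real analytic in $\Omega$ and equals $1-\alpha$ at companions. So it equals $1-\alpha$ at every positive definite element of $\mathcal L$.

\emph{Step 2: iterating the companion.} By continuity, the companion map sends $\Cb$ into itself. Fix $\Omega\in\C$, and choose coordinates for $r$ in which $R=I_d$. Write $V=\sum_{j=1}^Jv_jE_j$, with distinct eigenvalues $v_j$ and orthogonal projections $E_j$ of ranks $\nu_j$. The successive companions of $\Omega$ lie in $\mathcal L$ and have residual covariances
\[
(I_d-s_iV)^{-1}=\sum_{j=1}^J\frac{E_j}{1-s_iv_j},\qquad 0<s_1<s_2<\cdots .
\]
A nontrivial linear combination of the functions $s\mapsto1/(1-sv_j)$ has at most $J-1$ zeros. So the first $J$ of these matrices span every $E_j$. Each $E_j$ is thus the residual block of an element of $\mathcal L$; let $a_j$ be its value of $\tau$.

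Step 1 now gives, for independent chi-square variables,
\begin{equation}\label{eq:exact}
\Pp\Big(\Big(\sum_ja_j\lambda_j\Big)\chi_p^2\le\sum_jv_j\lambda_j\chi^2_{\nu_j}\Big)=1-\alpha
\end{equation}
whenever all $\lambda_j>0$ and $\sum a_j\lambda_j>0$. By continuity, some of the $\lambda_j$ may also be zero.

\emph{Step 3: only one eigenvalue is nonzero.} Since $\sum a_j=\tau(\Omega)>0$, we may assume $a_1>0$. Taking $\lambda=(1,0,\dots,0)$ in \eqref{eq:exact} gives
\begin{equation}\label{eq:one}
\Pp(a_1\chi_p^2\le v_1\chi_{\nu_1}^2)=1-\alpha ,
\end{equation}
so $v_1>0$. For $j\ne1$ and all small $s>0$, we also have
\begin{equation}\label{eq:three}
\Pp\big((a_1+a_js)\chi_p^2\le v_1\chi_{\nu_1}^2+v_js\chi_{\nu_j}^2\big)=1-\alpha .
\end{equation}
If $v_j>0$, the points $(v_1,v_js)/(a_1+a_js)$ form a segment of the line $a_1z_1/v_1+a_jz_2/v_j=1$. This contradicts Lemma \ref{lm:chi} with $Y_0=\chi^2_p$. If $v_j<0$, the points $(a_1+a_js,|v_j|s)/v_1$ contradict the same lemma with $Y_0=\chi^2_{\nu_1}$. Hence $v_j=0$, and then \eqref{eq:three} forces $a_j=0$.

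\emph{Step 4: the stratum.} We have shown that $V$ is positive semidefinite. Let $\nu$ be its rank, and define $\kappa$ as in \eqref{eq:F}. By Step 3 and \eqref{eq:one}, at every $\Omega\in\C$ all nonzero eigenvalues of $VR$ equal $\kappa\tau$.

Write $V=\kappa W^TW$, where $W$ is a fixed $\nu\times d$ matrix. Then $WRW^T=\tau I_\nu$ on $\C$. Together with \eqref{eq:block}, this proves (S1) and (S2). By \eqref{eq:inflate}, the iterated companions give (S3) for the factors $(1+\kappa)^i$, $i\ge0$. The covariance is an affine function of the factor and $\Cb$ is convex, so (S3) holds for every factor at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:groups}]
All three models are convex cones. In (a), the difference of two groups identifies $\Sigma_k$. In (b) and (c), a contrast within a group and a contrast between groups identify the two variances. So Assumption \ref{as:linear} holds. Put $\kappa=t^2/(m-1)$.

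(a) Fix $\Sigma_k$, and let $\tau=1/(\one^T\Sigma_k^{-1}\one)$. For the $i$th group $Y_i$, put $U_i=\tau\one^T\Sigma_k^{-1}Y_i$. The $U_i$ are $iid$ normal with mean $\theta$ at every point of the model, so their Student interval is valid.

At the chosen $\Sigma_k$, the variable $U_i$ has variance $\tau$ and is independent of $Y_i-U_i\one$. Thus (S1) and (S2) hold there, with $\hat\theta=\overline U$ and with $u$ the orthonormal contrasts of the $U_i$. By \eqref{eq:inflate}, the companion has $iid$ groups with covariance
\begin{equation}\label{eq:groupcomp}
\Sigma_k+\kappa\tau\one\one^T .
\end{equation}
This belongs to the model. By Theorem \ref{thm:general}(b), the interval is shortest at $\Sigma_k$, and its expected length is \eqref{eq:envelope}.

The length of \eqref{eq:grouped} is the same expression with $\tau$ replaced by $\one^T\Sigma_k\one/k^2$. By the Cauchy--Schwarz inequality, the two agree exactly when $\one$ is an eigenvector of $\Sigma_k$. For $k\le2$ this always holds. For $k\ge3$, condition (S1) at an equicorrelated matrix forces $\hat\theta=\overline X$. It then fails at any matrix with unequal row sums, so there is no Student stratum.

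(b) Condition (S1) at $\sigma_A^2=0$ forces $\hat\theta=\overline X$. It then requires that $\Cov(\overline X,X_{ij})=(\sigma_e^2+k_i\sigma_A^2)/n$ not depend on $i$. So the sizes must be equal. If they are equal, the $U_i$ above are the group means, and \eqref{eq:groupcomp} only increases $\sigma_A^2$. Hence \eqref{eq:grouped} is uniformly shortest.

(c) At $\Sigma_k=\sigma^2I_k$, the companion \eqref{eq:groupcomp} has intraclass correlation $\kappa/(k+\kappa)$. This is the right side of \eqref{eq:threshold}, and Theorem \ref{thm:general}(b) applies.
\end{proof}

\section{Extensions}\label{sec:ext}

We describe two further situations that the theorems settle.

\subsubsection*{Situation 1: orthogonal designs}

Let $p=1$. Suppose that a fixed linear unbiased estimator $\hat\theta$ is uncorrelated with $r$, and that
\[
R=\sum_{j=1}^J\lambda_jE_j,\qquad\operatorname{Var}\hat\theta=\sum_{j=1}^Ja_j\lambda_j .
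\]
Here the $E_j$ are nonzero orthogonal projections with sum $I_d$, and the $a_j$ are known. Assume that $\mathcal S$ is a convex cone, and that the expected mean squares $\lambda$ range over a set $\mathcal K\subset\R^J$ with nonempty interior.

\begin{cor}
A uniformly shortest set exists if and only if exactly one $a_j$ is nonzero and the closure of $\mathcal K$ is preserved by increasing that $\lambda_j$.
\end{cor}

\begin{proof}
Assumption \ref{as:linear} holds, and $\hat\theta$ is the only estimator that satisfies (S1). We may take $G=1$. Condition (S2) says that $WE_jW^T=a_jI_\nu$ for all $j$. Condition (S3) puts $RW^TWR$, and hence $W^TW$, in the span of the $E_j$. For $i\ne j$ we get
\[
a_ia_jI_\nu=WE_iW^TWE_jW^T=0 .
\]
So a single $a_j$ is nonzero, and $W^TW$ is a multiple of $E_j$. Then (S3) says that $\lambda_j$ can be increased. Conversely, take $u$ to be $\sqrt{a_j}$ times the orthonormal coordinates of $E_jr$.
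\end{proof}

In the Behrens--Fisher problem with $n_1,n_2\ge2$, we have $\operatorname{Var}\hat\theta=\sigma_1^2/n_1+\sigma_2^2/n_2$. So no uniformly shortest interval exists, for any sample sizes or level. Scheff\'e's exact interval \cite{Sch} satisfies (S1) and (S2), which shows that (S3) cannot be dropped. The same negative conclusion holds for the grand mean of a two-way crossed random design, whose variance involves three mean squares.

In this situation it is enough to admit ordinary intervals as competitors. Any $\phi$ can be replaced by $\hat\theta\pm\frac12\int\phi(\xi,r)\,d\xi$, which has the same length and at least the same coverage.

\subsubsection*{Situation 2: robust standard errors}

Batch means, fixed-bandwidth kernel estimators and cluster-robust standard errors all give $t$-based intervals when the critical value is not random. Given any $t$-based set, let $\mathcal S$ consist of all $\Sigma$ at which its coverage is at least $1-\alpha$. Every companion belongs to this model, and the sufficiency proof in Theorem \ref{thm:general}(b) uses nothing else.

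So every $t$-based set is uniformly shortest on its own domain of validity. If a competitor is shorter at one covariance matrix, it undercovers at another where the $t$-based set is valid. By Theorem \ref{thm:general}(a), no other scale-free set is uniformly shortest in any model satisfying Assumption \ref{as:cone}.

\section{Numerical Values}\label{sec:num}

Table \ref{tab} evaluates the threshold \eqref{eq:threshold} at the $95\%$ level. For example, take ten groups of one hundred observations. If an intraclass correlation of $0.006$ cannot be ruled out in advance, then no valid procedure is shorter than \eqref{eq:grouped}, even when the data are in fact $iid$. This includes procedures that first test for correlation and then pool.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & $k=10$ & $k=100$ & $k=1000$\\ \hline
$m=5$ & 0.16 & 0.019 & 0.0019\\ \hline
$m=10$ & 0.054 & 0.0057 & 0.00057\\ \hline
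$m=30$ & 0.014 & 0.0014 & 0.00014\\ \hline
\end{tabular}
\caption{The smallest $\bar\rho$ for which \eqref{eq:grouped} is shortest at $iid$ data}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}

In convex normal models identified by their residuals, a uniformly shortest confidence set exists only where a Student or $F$ construction provides one. The grouped interval \eqref{eq:grouped} is uniformly shortest in the balanced one-way random effects model. With unequal sizes, every valid interval is beaten at some covariance matrix. One must then choose a weight function or a minimax criterion, or restrict the competitors.

The class of competitors matters for the negative results. Ours includes sets that use a prior guess of the scale, provided they remain valid at all scales. Student's interval withstands this comparison. We do not determine which models have an interval that is uniformly shortest among scale-free sets only. In the model of Theorem \ref{thm:groups}(a) the answer is unchanged, because the unique equivariant optimum at each point is scale-free. For unequal groups and for the Behrens--Fisher problem, we leave that question open.

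\end{document}
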